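\documentclass[10pt, conference, letterpaper]{IEEEtran}

\usepackage{amsmath,amssymb,amsthm}
\usepackage[ruled,vlined]{algorithm2e}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{remark}[theorem]{Remark}
\newtheorem{definition}[theorem]{Definition}

\newcommand{\Ex}{\mathrm{E}}
\newcommand{\Pb}{\mathrm{P}}
\newcommand{\eps}{\varepsilon}

\begin{document}
\title{Aging Bandits: Instance-Wise Regret Bounds and the Price of Unknown Channel Statistics}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
In the Aging Bandit problem, $M$ sources generate packets at rate $\lambda<1$ and send them over $N$ channels of unknown reliability. Probing the channels while the network is empty is known to keep the Age-of-Information (AoI) regret bounded. We ask how small this regret can be on each individual network. Our benchmark is the best \emph{informed learner}, which is told all $N$ reliabilities but not which channel has which. We assume that $M$ is fixed, that reliabilities are bounded away from $0$ and $1$, and that the source policy is given. There are two main results. First, for fixed $\lambda$ and under either the optimal source policy or rotating priority, a single channel policy comes within a factor $O(\log N)$ of the informed learner on \emph{every} vector of reliabilities and at \emph{every} horizon. An explicit function of the channel gaps describes both regrets up to this factor. Second, the factor is optimal under rotating priority, which includes all single-source networks. Let $\eps=(1-\lambda)^{M(M+1)/2}$, which is the order of the fraction of empty slots. For $\lambda\ge1/2$, $N\ge C/\eps^2$ and horizons $T\ge N^2$, the best factor achievable by any channel policy is $\Theta(\eps^{-1}\log N)$. The lower bound allows exploration with data packets, while the policy that attains it explores only in empty slots.
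\end{abstract}

\section{Introduction}\label{sec.Introduction}

The Age-of-Information (AoI) of a source is the time since the newest packet received from it was generated. Keeping the AoI low requires a reliable channel, and a scheduler often has to find one by trial and error. Atay, Kadota and Modiano \cite{Aging} formulated this as the \emph{Aging Bandit problem}. There are $M$ sources that generate packets at random and $N$ channels with unknown success probabilities, and one transmission takes place in each slot. The AoI regret is the cumulative AoI in excess of that of a genie that always uses the best channel. They showed that classical multi-armed bandit (MAB) algorithms have regret $\Theta(\log T)$ over $T$ slots. They also showed that sending dummy packets over random channels whenever the network is empty reduces the regret to $O(1)$.

A bound that is constant in $T$ does not separate good algorithms from poor ones, because the constant depends on the network. In one experiment in \cite{Aging}, the bounded-regret algorithm has over two hundred times the regret of Thompson Sampling. Two questions therefore remain. What does learning cost on a given network? Can one algorithm pay roughly that cost on all networks at once?

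These questions need a benchmark. The asymptotic lower bound of Lai and Robbins \cite{LaiRobbins} is of no use when regret is bounded, and the best policy for one labeled network is the genie itself. We compare with the best \emph{informed learner}. It knows the list of reliabilities exactly and lacks only their assignment to the channels. It may be tuned to this list and to the horizon, and it need not perform well on any other network. The ratio between the regret of an algorithm and that of the informed learner is the price of not knowing the channel statistics.

AoI regret was introduced in \cite{RegretAoI} and has since been studied for correlated channels \cite{Correlated}, decentralized sources \cite{Decentralized} and non-stationary channels \cite{NonStationary}. The authors in \cite{Energy} obtained bounded regret for an AoI-energy tradeoff. Learning during idle periods was used earlier for queues in \cite{Stahlbuhk}, and more recently in \cite{LeeKim}. Free exploration in the MAB problem was considered in \cite{Opportunistic,Degenne,Hou}. Closest to our question is \cite{Degenne}, where a free observation is available with probability $\eps$ in each round. The leading term of the upper bound there is $\sum_n\Delta_n^{-1}\max\{\log(1/\eps),\log H_n\}$, where $\Delta_n$ are the gaps of the suboptimal arms and $H_n\ge N$. The lower bounds there concern algorithms that satisfy a logarithmic regret guarantee on every instance. As we show, the achievable regret can be smaller than $\sum_n\Delta_n^{-1}$ by a power of $N$.

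Our analysis also builds on work in pure exploration. The authors in \cite{KJ} showed that the time needed to find a good arm, without certifying it, is governed by a sum of inverse squared gaps divided by the number of good arms. The algorithms in \cite{KJ,Zhao} approach this rate, up to several logarithmic factors, by running many subsamples of the arms in parallel. Adaptation to an unknown number of best arms was studied in \cite{HeavyCoin,ZhuNowak,deHeide}. Benchmarks that average over labelings are standard in best-arm identification \cite{CLQ,Yao}, where the competitor must still be correct on all instances. Our algorithm is a form of sequential halving \cite{Karnin} in which each channel keeps one Gumbel perturbation through all rounds. This device appears in \cite{Gumbel}, with a different scaling, for policy improvement in tree search. The square-root scaling that we use appears in \cite{Boltzmann}, with perturbations redrawn at every step. We prove that combining the two makes parallel subsamples unnecessary and loses a single logarithm.

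In this paper, reliabilities are bounded away from $0$ and $1$, and all learners use the same given source policy. Let $\lambda\in(0,1)$ be the packet generation rate and let $\eps=(1-\lambda)^{M(M+1)/2}$. Our contributions are the following:
\begin{itemize}
\item we define an explicit function $\Phi_T$ of the gaps and show that the informed learner has regret $\Omega(\Phi_T)$, under the optimal source policy or rotating priority (Theorem~\ref{t.informed});
\item we give a channel policy that knows only $N$ and has regret $O(\eps^{-1}\Phi_T\log N)$ at every horizon, under any deterministic Markov work-conserving source policy (Theorem~\ref{t.upper});
\item we show that, under rotating priority, every channel policy loses a factor $\Omega(\eps^{-1}\log(\eps N))$ to the informed learner on some network, provided that $\eps N$ is large and $T\ge N^2$ (Theorem~\ref{t.ratio}).
\end{itemize}
The hidden constants never depend on $N$, $T$ or the gaps. Under rotating priority they are also uniform over $\lambda\ge1/2$. For large $N$ and $T$, the price of unknown statistics is then $\Theta(\eps^{-1}\log N)$. In this regime, the principle in \cite{Aging} of exploring only in empty slots is order-optimal. Uniform probing is not, since it can lose a factor $\Omega(\sqrt N)$.

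Sec.~\ref{sec.Model} describes the network and the benchmark. Sec.~\ref{sec.Regret} proves the two lower bounds, and Sec.~\ref{sec.Policy} presents and analyzes the algorithm. Sec.~\ref{sec.Examples} gives examples and Sec.~\ref{sec.Conclusion} concludes. The lemmas are proved in the appendices.

\section{System Model}\label{sec.Model}

We use the network of \cite{Aging}, with $M\ge1$ sources, $N\ge2$ channels and horizon $T\ge2$. At the start of each slot, each source independently generates a packet with probability $\lambda\in(0,1)$. A new packet replaces any packet waiting at that source and can be sent at once. We write $E(t)=1$ if no source holds a packet in slot $t$, and $E(t)=0$ otherwise.

In slot $t$, one transmission is made over a channel $n(t)$. It carries a data packet if $E(t)=0$. If $E(t)=1$, it carries a dummy packet and is called a \emph{probe}. A transmission over channel $n$ succeeds with probability $\mu_n$, independently of everything else, and its outcome $b(t)\in\{0,1\}$ is observed at the end of the slot. We fix $\gamma\in(0,1/4]$ and assume that $\vec\mu\in[\gamma,1-\gamma]^N$. Let
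\begin{equation}
\mu^*=\max_n\mu_n,\quad \Delta_n=\mu^*-\mu_n,\quad \eps=(1-\lambda)^{\frac{M(M+1)}{2}} .
\end{equation}
The best channel need not be unique.

\subsection{Age of Information}

Let $h_m(t)$ be $t$ minus the generation time of the newest packet of source $m$ \emph{delivered} before slot $t$. Let $z_m(t)$ be $t$ minus the generation time of the newest packet that it has \emph{generated} up to and including slot $t$. A generation time is taken to be $0$ if there is no such packet. Source $m$ holds a packet exactly when $h_m(t)>z_m(t)$. The state of the network and its total AoI are
\[
X(t)=\big(h_m(t),z_m(t)\big)_{m=1}^M,\qquad \psi(t)=\sum_{m=1}^M h_m(t).
\]

\subsection{Learning Algorithm}

A learning algorithm consists of a source policy and a channel policy. The \emph{source policy} is a deterministic function of $(t,X(t))$. It is work-conserving, which means that it selects a source with a packet whenever there is one. Two examples are central:
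\begin{itemize}
\item the \emph{optimal source policy} minimizes $\Ex\sum_{t\le T}\psi(t)$ when every transmission succeeds with probability $\mu^*$. It is defined by backward induction and, as in \cite{Aging}, it is supplied to the learner;
\item \emph{rotating priority} ranks the sources cyclically, starting from source $1+(t\bmod M)$, and selects the first one that holds a packet.
\end{itemize}
For $M=1$ the two coincide.

A \emph{channel policy} $\pi$ selects $n(t)$ using $X(1),\dots,X(t)$, its past choices and outcomes, and private randomness. In the lower bounds it may also know $M$, $\lambda$, $\gamma$ and $T$. The genie uses the same source policy and always transmits over a best channel. Writing $\psi^*(t)$ for the total AoI of the genie, the \emph{AoI regret} is
\begin{equation}
R^\pi(T;\vec\mu)=\Ex\sum_{t=1}^T\big[\psi^\pi(t)-\psi^*(t)\big].
\end{equation}

\begin{definition}[Informed regret and competitive ratio]
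Let $\vec\mu_\sigma$ be $\vec\mu$ with its entries rearranged by the permutation $\sigma$. The informed regret is
\begin{equation}
R^\circ(T;\vec\mu)=\inf_\pi\frac1{N!}\sum_\sigma R^\pi(T;\vec\mu_\sigma).
\end{equation}
The competitive ratio $\rho^\pi(T)$ is the smallest $\rho\ge0$ such that $R^\pi(T;\vec\mu)\le\rho R^\circ(T;\vec\mu)$ for all $\vec\mu\in[\gamma,1-\gamma]^N$.
\end{definition}
The infimum is taken separately for each $\vec\mu$ and $T$.

\section{Regret Analysis}\label{sec.Regret}

We first relate the AoI regret to the channel choices. We then bound the informed regret and the competitive ratio from below.

\begin{remark}[Coupling and clearing blocks]\label{r.coupling}
As in \cite{Aging}, we may take $b(t)=1$ exactly when $U(t)\le\mu_{n(t)}$, where the $U(t)$ are i.i.d.\ uniform on $[0,1]$. Divide time into blocks of $M$ slots. Call a block \emph{clearing} if $U(t)\le\gamma$ throughout it, all sources generate a packet in its first slot, and none does in its other slots. For rotating priority, require instead that $U(t)\le\gamma$ and that all sources generate a packet in every slot of the block. In both cases, each source delivers a packet generated within the block. Just after a clearing block, every AoI is therefore at most $M$, and the state does not depend on the state before the block.
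\end{remark}

Let $\beta>0$ be a lower bound on the probability that a block is clearing, and note that $\lambda\ge\beta$. \emph{Throughout the paper, $c$ and $C$ denote positive constants that depend only on $M$, $\gamma$ and $\beta$.} Their values may change from line to line. In general we can take $\beta=(\gamma\lambda)^M(1-\lambda)^{M(M-1)}$. For rotating priority and $\lambda\ge1/2$ we can take $\beta=\gamma^M2^{-M^2}$, so the constants are then independent of $\lambda$.

Let $V_t(x)$ be the expected total AoI of the genie over slots $t,\dots,T$, starting from $X(t)=x$. The cost of a failed transmission is
\begin{align*}
D_t(x)={}&\Ex[V_{t+1}(X(t+1))\mid X(t)=x,\,b(t)=0]\\
&-\Ex[V_{t+1}(X(t+1))\mid X(t)=x,\,b(t)=1].
\end{align*}
We call the source policy \emph{monotone} at $\mu^*$ if $D_t(x)\ge1$ for all $t<T$ and all nonempty states $x$.

\begin{lemma}\label{l.network}
The following hold under every channel policy.
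\begin{enumerate}
\item[(a)] $R^\pi(T;\vec\mu)=\sum_{t<T}\Ex[\Delta_{n(t)}D_t(X(t))]$. Moreover, $D_t$ vanishes on empty states and $|D_t(X(t))|\le C\psi(t)$.
\item[(b)] There is a random variable $W\ge0$, determined by the packet generations and the $U(t)$, such that $\Ex W\le C$ and $\sum_{s\le t}\psi(s)\le Ct+W$ for all $t$.
\item[(c)] The optimal source policy is monotone at $\mu^*$. Rotating priority is monotone at every value of $\mu^*$.
\item[(d)] Given any history, one of the next $M+1$ slots is empty with probability at least $\gamma^M\eps$. The expected number of empty slots among the first $t$ is at most $M+M!\,\eps t$.
\end{enumerate}
\end{lemma}
The proof is in Appendix~\ref{a.network}. For a monotone source policy, part (a) gives
\begin{equation}\label{eq.data}
R^\pi(T;\vec\mu)\ge\sum_{t<T}\Ex\big[\Delta_{n(t)}(1-E(t))\big].
\end{equation}

We now define the difficulty of a network. For $x>0$, let $k(x)=|\{n:\Delta_n\le x\}|$, and set
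\begin{align}
H_T(x)&=\frac1{k(x)}\sum_{n:\Delta_n>x}\min\{T,\Delta_n^{-2}\},\\
\Phi_T(\vec\mu)&=\int_0^1\min\{T,H_T(x)\}\,dx .
\end{align}
Intuitively, a learner that examines channels in random order meets about a fraction $1/k(x)$ of the worse channels before it meets one within $x$ of the best. It needs about $\Delta_n^{-2}$ slots to reject channel $n$. Thus $H_T(x)$ measures the time spent with a gap above $x$.

\begin{theorem}[Lower Bound for Informed Learners]\label{t.informed}
If the source policy is monotone at $\mu^*$, then
\begin{equation}
R^\circ(T;\vec\mu)\ge c\,\Phi_T(\vec\mu).
\end{equation}
\end{theorem}
\begin{proof}
Let the policy begin by relabeling the channels uniformly at random. The resulting policy is symmetric, and its regret at $\vec\mu$ is the average regret of the original policy over all labelings. It is therefore enough to consider symmetric policies.

Let $P_t(x)$ be the probability that $\Delta_{n(t)}>x$, given that source $1$ generates a packet in slot $t$. By \eqref{eq.data},
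\begin{equation}\label{eq.layers}
R^\pi(T;\vec\mu)\ge\lambda\int_0^1\sum_{t<T}P_t(x)\,dx .
\end{equation}
Fix $x$ and write $k=k(x)$ and $P_t=P_t(x)$. Call channel $n$ \emph{good} if $\Delta_n\le x$ and \emph{bad} otherwise. For bad $n$, let $w_n=\lceil\gamma/(128\Delta_n^2)\rceil$. Define
\begin{align*}
u_t&=\frac{|\{n\text{ bad}:w_n\ge t\}|}{k},\\
A_t&=\sum_{s\le t}u_s=\frac1k\sum_{n\text{ bad}}\min\{t,w_n\}.
\end{align*}

\begin{lemma}\label{l.swap}
If $P_t\le1/2$, then $A_t\le12t$ and $P_t\ge u_t/8$.
\end{lemma}
The proof, in Appendix~\ref{a.swap}, exchanges a good channel with a bad one, following an idea used in \cite{Simulator,KJ}.

Let $t_0$ be the first $t\ge1$ with $A_t\le12t$. By the lemma, $P_t>1/2$ for $t<t_0$. If $t_0\ge T$, this gives $\sum_{t<T}P_t\ge(T-1)/2$.

Suppose that $t_0<T$. Since $u_t$ is nonincreasing, for $t\ge t_0$ we have $u_t\le A_{t_0}/t_0\le12$, and hence $P_t\ge\min\{1/2,u_t/8\}\ge u_t/24$. Also $A_{t_0-1}\le24(t_0-1)$. This is trivial for $t_0=1$ and otherwise follows from $A_{t_0}\le12t_0$. Therefore $\sum_{t<t_0}P_t\ge A_{t_0-1}/48$. In both cases,
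\[
\sum_{t<T}P_t\ge\frac{\min\{T-1,A_{T-1}\}}{48}\ge c\min\{T,H_T(x)\}.
\]
Substituting into \eqref{eq.layers} completes the proof.
\end{proof}

An informed learner knows whether to look for a few channels that are much better than the rest or for many that are slightly better. The next theorem shows that other learners must pay for each of these searches separately, and must carry them out mostly in empty slots.

\begin{theorem}[Lower Bound on the Competitive Ratio]\label{t.ratio}
Suppose that the source policy does not depend on $\vec\mu$ and is monotone at every $\mu^*$, as is the case for rotating priority. If $\eps N\ge C$ and $T\ge N^2$, then every channel policy $\pi$ satisfies
\begin{equation}
\rho^\pi(T)\ge c\,\frac{\log(\eps N)}{\eps}.
\end{equation}
\end{theorem}
\begin{proof}
We need one upper bound on the informed regret, which is proved in Appendix~\ref{a.informed}.

\begin{lemma}\label{l.informed}
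If $k$ channels have gap $0$ and all other gaps lie in $[\Delta,2\Delta]$, where $0<\Delta\le1$, then $R^\circ(T;\vec\mu)\le CN/(k\Delta)$.
\end{lemma}

Let $\rho=\rho^\pi(T)$ and $L=\lfloor\log_{16}(\eps N)\rfloor$. By Theorem~\ref{t.informed}, $R^\circ>0$ whenever $\vec\mu$ is not constant, so averaging over labelings gives $\rho\ge1$. We may assume that $\rho\le L/\eps$, since otherwise we are done. Let $t=\lceil C_1\rho N\rceil$, with $C_1\ge1$ chosen in Step~2. Then $t\le2C_1N^2L/(\eps N)<T$ once $\eps N$ is large enough. Let $T_n$ be the number of selections of channel $n$ in the first $t$ slots.

\emph{Step 1: the reference network.} Let $N_0=\lceil N/2\rceil$ \emph{low} channels have reliability $1/2$, and let the others have reliability $1/2+\delta$, with $\delta=2^{-L-1}$. Write $\Pb_0$ and $\Ex_0$ for this network. By Lemma~\ref{l.informed}, the regret of $\pi$ on it is at most $C\rho/\delta$. By \eqref{eq.data}, the expected number of data transmissions over low channels before slot $T$ is at most $C\rho/\delta^2\le C\rho\eps N$. Adding the probes and using Lemma~\ref{l.network}(d),
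\begin{equation}\label{eq.budget}
\sum_{n\text{ low}}\Ex_0T_n\le C\rho\eps N+M+M!\,\eps t\le C\rho\eps N .
\end{equation}

\emph{Step 2: the alternative networks.} Fix $j\in\{3,\dots,L\}$ and let $p=4^j/N_0\le2/\sqrt N$. Independently with probability $p$, \emph{raise} each low channel to reliability $1/2+2^{-j}$. By Chebyshev's inequality, the number of raised channels lies in $[\frac12 4^j,\frac32 4^j]$ with probability at least $15/16$. Condition on such a raised set.

All nonzero gaps now lie in $[2^{-j-1},2^{-j}]$, so Lemma~\ref{l.informed} bounds the regret of $\pi$ by $C\rho N2^{-j}$. By \eqref{eq.data}, the expected number of data transmissions over unraised channels in the first $t$ slots is at most $C_2\rho N$, where $C_2$ does not depend on $C_1$. Take $C_1=64\max\{C_2,1\}/\beta$. By Markov's inequality, this number is at most $\lambda t/4$ with probability at least $15/16$. By Chebyshev's inequality, source $1$ generates a packet in at least $\lambda t/2$ of these slots with probability at least $15/16$.

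On these events, the raised channels are selected at least $\lambda t/4\ge2N\ge2\cdot16^j$ times. Hence, with overall probability at least $3/4$, some raised channel has $T_n\ge4^j$.

\emph{Step 3: change of measure.} For each initially low channel $n$, let $S_n$ be its running number of successes minus failures. \emph{Flag} the channel as soon as $S_n=2^j$ or it has been used $4^j$ times. Let $\tilde\Pb$ be the model of Step~2, with a random raised set, modified so that a raised channel returns to reliability $1/2$ once it is flagged. The modification has no effect until a raised channel is flagged. Therefore
\begin{equation}\label{eq.flag}
\tilde\Pb(\text{some raised channel is flagged by slot }t)\ge3/4 .
\end{equation}

The source policy does not depend on $\vec\mu$, so the likelihood of a history factorizes over the channels. Under $\tilde\Pb$, the likelihood ratio for channel $n$ being raised is $\ell_n=\prod(1+2^{1-j}(2b-1))$, where the product is over its outcomes $b$ up to flagging. Until then $\ell_n\le\exp(2^{1-j}S_n)\le e^2$, and afterwards $\ell_n$ is constant. The posterior probability that $n$ is raised is thus always at most $e^2p$. This has two consequences.

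First, given the history, the success probability of the next transmission differs between $\tilde\Pb$ and $\Pb_0$ by at most $e^2p2^{-j}$. Let $\mathrm{kl}$ denote the Bernoulli relative entropy. By the chain rule and $\mathrm{kl}(\frac12+y,\frac12)\le4y^2$, the relative entropy between the two laws of the history up to slot $t$ is at most
\[
4e^4p^24^{-j}t\le\frac{C4^L\rho}{N}\le\frac{CL}{\sqrt{\eps N}} .
\]
By Pinsker's inequality, their total variation distance is at most $1/4$ when $\eps N$ is large.

Second, for any integer $r\ge1$, the probability that one of the first $r$ flagged channels is raised is at most $e^2pr$. Let $F$ be the number of channels flagged by slot $t$, which is a function of the history. Then \eqref{eq.flag} gives
\[
\tfrac34\le e^2pr+\tilde\Pb(F>r)\le e^2pr+\frac{\Ex_0F}{r}+\tfrac14 .
\]
Taking $r=\lfloor1/(4e^2p)\rfloor$ yields $\Ex_0F\ge r/4\ge cN4^{-j}$.

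\emph{Step 4: summing over the scales.} Under $\Pb_0$, the process $S_n$, stopped after $4^j$ uses, is a martingale. The sum of its squared increments up to slot $t$ is $Q_n=\min\{T_n,4^j\}$. Burkholder's inequality \cite{Burkholder} bounds the fourth moment of its maximum by an absolute constant times $\Ex_0Q_n^2$. Applying Markov's inequality to both ways of being flagged, channel $n$ is flagged by slot $t$ with probability at most $C16^{-j}\Ex_0Q_n^2$. Together with Step~3, this gives
\[
\sum_{n\text{ low}}\Ex_0\frac{\min\{T_n,4^j\}^2}{4^j}\ge cN,\qquad j=3,\dots,L .
\]
For every $y\ge0$ we have $\sum_j4^{-j}\min\{y,4^j\}^2\le3y$. Summing over $j$ therefore gives $\sum_{n\text{ low}}\Ex_0T_n\ge c(L-2)N$. Comparing with \eqref{eq.budget}, we obtain $\rho\ge cL/\eps$.
\end{proof}

Ties between channels are not essential in Theorem~\ref{t.ratio}. For fixed $T$, the regret is continuous in $\vec\mu$ uniformly over channel policies, so the bound persists if only networks with a unique best channel are allowed. The theorem excludes source policies that depend on $\vec\mu$, because their decisions can reveal $\mu^*$ to the learner.

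\section{Order-Optimal Learning Algorithm}\label{sec.Policy}

We now construct a channel policy $\eta$ that matches Theorem~\ref{t.ratio}. Like the policy in \cite{Aging}, it uses only $E(t)$ and the outcomes of its probes. It runs a sequence of \emph{tournaments} with budgets $B=1,4,16,\dots$ in the empty slots, and it sends data over the winner of the last completed tournament. The policy is described in Algorithm~\ref{alg.main}. The first tournament needs no probes and is completed before slot $1$.

Each channel receives one random bonus per tournament and keeps it in all rounds. A round with $d$ probes per channel eliminates channels mainly by their estimates when their reliabilities differ by much more than $1/\sqrt d$, and mainly by their bonuses otherwise. Among $k$ good channels, the largest bonus is about $\log k$. A poor channel is therefore about $k$ times less likely to overtake the holder of that bonus. This produces the factor $1/k(x)$ in $H_T(x)$ for all $x$ at once.

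\begin{algorithm}[t]
\SetAlgoLined
In every nonempty slot, transmit over the most recent winner. In the empty slots, do the following\;
\For{$B=1,4,16,\dots$}{
Draw independent $\xi_1,\dots,\xi_N\sim\mathrm{Exp}(1)$\;
$S=\{1,\dots,N\}$\;
\For{$K=B,B/4,\dots,1$ with $K<N$}{
$d=\lfloor B/(4K)\rfloor$\;
Probe each $n\in S$ exactly $d$ times\;
Let $\hat\mu_n$ be the mean of these $d$ outcomes, with $\hat\mu_n=0$ if $d=0$\;
Keep in $S$ the $K$ channels with the largest \emph{scores} $\sqrt d\,\hat\mu_n-\log\xi_n$\;
}
The remaining channel is the winner $J_B$\;
}
\caption{Channel policy $\eta$}\label{alg.main}
\end{algorithm}

\begin{theorem}[Upper Bound]\label{t.upper}
For every source policy as in Sec.~\ref{sec.Model}, every $\vec\mu\in[\gamma,1-\gamma]^N$ and every $T\ge2$,
\begin{equation}
R^\eta(T;\vec\mu)\le C\,\frac{\log N}{\eps}\,\Phi_T(\vec\mu).
\end{equation}
\end{theorem}
\begin{proof}
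In this proof, $B$, $K$ and $s$ range over $\{1,4,16,\dots\}$. Draw in advance all the variables $\xi_n$, together with a table of independent probe outcomes for every tournament, round and channel. Probes read their outcomes from the table, while data transmissions use the $U(t)$. This does not change the law of the system. The winners are then functions of the advance draws, which are independent of the packet generations and of the $U(t)$.

A round with $K=B$ uses no probes. Any other round starts with at most $4K$ channels and uses at most $B$ probes. A tournament therefore uses at most $B\lceil\log_4N\rceil$ probes. If $B\ge4$, its last round uses at least $B/2$ probes, so only winners with $B\le2T$ can carry data before slot $T$.

Let $\zeta_B$ be the slot in which tournament $4B$ ends and $J_B$ is replaced. By Lemma~\ref{l.network}(d), the expected wait for each probe is at most $C/\eps$. The conditional mean of $\zeta_B$, given the advance draws, is thus at most $C\eps^{-1}B\log N$. By Lemma~\ref{l.network}(a) and (b),
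\begin{align}
R^\eta(T;\vec\mu)&\le C\sum_{B\le2T}\Ex\big[\Delta_{J_B}(\zeta_B+W)\big]\nonumber\\
&\le C\,\frac{\log N}{\eps}\sum_{B\le2T}B\,\Ex\Delta_{J_B}.\label{eq.reduction}
\end{align}

It remains to bound the gaps of the winners. Fix $x>0$ and let
\[
v_s=\frac1{k(x)}\sum_{n:\Delta_n>x}e^{-\sqrt s\,\Delta_n/4}.
\]
\begin{lemma}\label{l.tournament}
There is an absolute constant $C_0$ such that
\[
\Pb(\Delta_{J_B}>16x)\le\sum_{s\le B}\min\Big\{1,\;C_0\frac{s^2}{B^2}\big(v_s+v_s^2\big)\Big\}.
\]
\end{lemma}
The proof, in Appendix~\ref{a.tournament}, follows a single good channel with a large bonus and counts the channels that can overtake it.

For every $v\ge0$,
\[
\sum_KK\min\big\{1,\,C_0(v+v^2)K^{-2}\big\}\le Cv .
\]
For $v\le1$ this follows from the second term of the minimum, and for $v>1$ from splitting the sum at $K=v$. Also, for $0<\Delta\le1$,
\[
\sum_{s\le2T}s\,e^{-\sqrt s\,\Delta/4}\le C\min\{T,\Delta^{-2}\}.
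\]
Writing $B=Ks$ in Lemma~\ref{l.tournament} and using these two estimates,
\[
\sum_{B\le2T}B\,\Pb(\Delta_{J_B}>16x)\le C\sum_{s\le2T}s\,v_s\le CH_T(x).
\]
The left side is also at most $3T$. Integrating over $x\in(0,1)$ gives $\sum_{B\le2T}B\,\Ex\Delta_{J_B}\le C\Phi_T(\vec\mu)$, and \eqref{eq.reduction} completes the proof.
\end{proof}

\begin{corollary}[Price of Unknown Statistics]\label{c.main}
Under the optimal source policy or rotating priority,
\[
\rho^\eta(T)\le C\eps^{-1}\log N\qquad\text{for all }N,T\ge2 .
\]
Under rotating priority, if $\lambda\in[1/2,1)$, $N\ge C/\eps^2$ and $T\ge N^2$, then
\begin{equation}
\inf_\pi\rho^\pi(T)=\Theta\left(\frac{\log N}{(1-\lambda)^{M(M+1)/2}}\right),
\end{equation}
with constants that depend only on $M$ and $\gamma$.
\end{corollary}
The first statement follows from Lemma~\ref{l.network}(c) and Theorems~\ref{t.informed} and~\ref{t.upper}. The second then follows from Theorem~\ref{t.ratio}, because $N\ge C/\eps^2$ with $C\ge1$ implies $\eps N\ge\max\{C,\sqrt N\}$.

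\begin{remark}[Bandits with free rounds]
The proofs use the network only through Lemma~\ref{l.network} and through an i.i.d.\ sequence of events that force slots to be nonempty. They therefore also cover the Bernoulli MAB problem with means in $[\gamma,1-\gamma]$ in which each round is independently announced as free with probability $\eps\le1/2$, and regret is charged only in the other rounds. One takes $D_t=1-E(t)$ and $\psi(t)=1$. For $N\ge C/\eps^2$ and $T\ge N^2$, the optimal competitive ratio is again $\Theta(\eps^{-1}\log N)$. In particular, the logarithmic dependence on $1/\eps$ in bounds such as those of \cite{Degenne} cannot be retained against the informed benchmark.
\end{remark}

\section{Examples}\label{sec.Examples}

We evaluate the bounds on three families of networks. Here $M$ and $\lambda$ are fixed, the source policy is monotone, and $\Phi_\infty=\lim_T\Phi_T$. Since $k(x)\ge1$, we always have $\Phi_\infty\le\sum_{n:\Delta_n>0}\Delta_n^{-1}$.

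\emph{Evenly spaced channels.} Suppose that the gaps are $n/(2N)$ for $n=0,\dots,N-1$. Evenly spaced reliabilities are also used in the experiments of \cite{Aging}. The $i$-th interval between consecutive gaps contributes $O(N/i^2)$ to $\Phi_\infty$, and the first contributes $\Theta(N)$. Hence $\Phi_\infty=\Theta(N)$, and $\eta$ has regret $O(N\log N)$. The bound of \cite{Degenne} is of order $N\log^2N$ for these gaps.

\emph{One best channel and a few close to it.} Let one channel have gap $0$, let $\lceil N^{1/3}\rceil$ channels have gap $N^{-1/3}$, and let the rest have gap $1/4$. Then $\sum_{n:\Delta_n>0}\Delta_n^{-1}=\Theta(N)$, whereas $\Phi_\infty=\Theta(N^{2/3})$. The regret of $\eta$ is $O(N^{2/3}\log N)$ at every horizon, which is sublinear in the number of channels.

\emph{Many best channels.} Let $N$ be even, with half of the channels at reliability $2/3$ and half at $1/3$. Then $\Phi_\infty=3$, and $\eta$ has regret $O(\log N)$. The policy of \cite{Aging} probes uniformly and sends data over the empirical leader. Averaged over labelings, its regret is $\Omega(\sqrt N)$ for all large $T$.

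To see this, let $s\le\sqrt N/2$. The first $s$ probes use distinct channels with probability at least $7/8$. On this event, exchanging the reliabilities of two channels changes the likelihood of the probe outcomes by a factor of at most $4$. The leader after $s$ probes is then suboptimal with posterior probability at least $1/5$. Independently of this, source $1$ generates a packet in the next slot with probability $\lambda$. Summing over $s$ in \eqref{eq.data} gives the claim.

\section{Conclusion}\label{sec.Conclusion}

This paper studied the size of the bounded regret in the Aging Bandit problem, for a given source policy and reliabilities bounded away from $0$ and $1$. For fixed $M$ and $\lambda$ and a monotone source policy, $\Phi_T$ determines the informed regret up to a factor $O(\log N)$, and one channel policy attains it up to that factor on all networks and at all horizons. Under rotating priority with $\lambda\ge1/2$, many channels and a long horizon, the price of unknown statistics is $\Theta(\eps^{-1}\log N)$.

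Theorem~\ref{t.ratio} does not cover few channels under heavy load, where $\eps N$ is small and exploring with data packets may help. Determining the competitive ratio there remains open. It would also be useful to know whether Max-Weight source scheduling is monotone. Theorem~\ref{t.upper} already applies to it, and monotonicity would give both lower bounds.

\appendices

\section{Proof of Lemma~\ref{l.network}}\label{a.network}

(a) By the recursion for $V_t$, the conditional mean of $V_{t+1}(X(t+1))$, given the history and $n(t)$, is
\[
V_t(X(t))-\psi(t)+\Delta_{n(t)}D_t(X(t)).
\]
Summing over $t<T$ and using $V_T(X(T))=\psi(T)$ gives the identity. The outcome of a probe does not affect the state, so $D_t=0$ on empty states.

To bound $D_t$, run two copies of the genie with common randomness, one after a failure in slot $t$ and one after a success. They agree after the first clearing block that starts after slot $t$. The time until that block ends has second moment at most $C$. In slot $t+i$, each copy has total AoI at most $\psi(t)+Mi$. Since $\psi(t)\ge1$, it follows that $|D_t(X(t))|\le C\psi(t)$.

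(b) End a cycle after each clearing block. The numbers of blocks $\Gamma_1,\Gamma_2,\dots$ in successive cycles are i.i.d.\ geometric, with parameter at least $\beta$. Cycle $i$ has $M\Gamma_i$ slots, and every AoI in it is at most $2M\Gamma_i$. The first $t$ slots lie within the first $t$ cycles, so
\[
\sum_{s\le t}\psi(s)\le\sum_{i\le t}Y_i,\qquad Y_i=2M^3\Gamma_i^2 .
\]
Let $W=\sup_{t\ge0}\sum_{i\le t}(Y_i-\Ex Y_1-1)$. By Kingman's bound \cite{Kingman}, a random walk with i.i.d.\ increments of mean $-1$ and variance $v$ has expected supremum at most $v/2$. Hence $\Ex W\le C$, which proves (b).

(c) Write $x\preceq x'$ if the two states have the same $z_m$ and satisfy $h_m\le h'_m$ for all $m$. Every source with a packet in $x$ then has one in $x'$. Consider two copies with common packet generations and outcomes. Suppose that the lower copy serves the same source as the upper copy whenever that source holds a packet in the lower copy. Then the order is preserved. Indeed, if that source has no packet in the lower copy, its AoI there already equals $z_m$, which is the least possible value.

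Two copies of rotating priority have this property. For the optimal policy, let the upper copy act optimally. Let the lower copy imitate it when possible, and otherwise serve any source with a packet. The optimal cost from the lower state is at most the cost of this imitation.

In both cases, $V_{t+1}(x')-V_{t+1}(x)$ is at least the difference between the total AoI of $x'$ and of $x$. The states after a successful and a failed data transmission are ordered, and this difference is at least $1$. Thus $D_t\ge1$.

(d) Start from any slot and stop as soon as a slot is empty. At step $i=1,\dots,M$, require that the data transmission succeeds and that none of the $i$ sources served so far generates a packet in the next slot. By work conservation, each step serves a new source, so the network is empty after at most $M$ steps. These requirements hold with probability at least $\prod_{i=1}^M\gamma(1-\lambda)^i=\gamma^M\eps$.

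Conversely, suppose that a slot $t\ge M$ is empty, and let $i\le M$. Each source that generated a packet in slots $t-i+1,\dots,t$ was served in one of the slots $t-i+1,\dots,t-1$. There are therefore at most $i-1$ such sources. Hence the sources can be ordered so that the $i$-th generated no packet in the last $i$ slots, for every $i$. A union bound over the orderings gives $\Pb(E(t)=1)\le M!\,\eps$. \hfill$\square$

\section{Proof of Lemma~\ref{l.swap}}\label{a.swap}

Condition throughout on source $1$ generating a packet in slot $t$. This does not affect the first $t-1$ slots. Let $J=n(t)$, and here let $T_n$ count the selections of channel $n$ in the first $t-1$ slots.

Fix a good channel $g$ and a bad channel $n$, and let $q=q_n=\min\{t,w_n\}$. Halt the experiment if $g$ or $n$ is selected for the $q$-th time within the first $t-1$ slots, before that outcome is seen. Let $qa_g$ and $qa_n$ be the expected numbers of selections of $g$ and $n$ in those slots of the halted experiment.

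Let $\Pb'$ be the law obtained by exchanging $\mu_g$ and $\mu_n$, and let $\mathcal D$ be the relative entropy between the two laws of the halted experiment. On $[\gamma,1-\gamma]$ we have $\mathrm{kl}(y,y')\le2(y-y')^2/\gamma$, and $|\mu_g-\mu_n|\le\Delta_n$. If $q=1$, no outcome of either channel is seen and $\mathcal D=0$. If $q\ge2$, then $q\le\gamma/(64\Delta_n^2)$, and the chain rule gives $\mathcal D\le(2\Delta_n^2/\gamma)q(a_g+a_n)$. In both cases,
\[
\mathcal D\le(a_g+a_n)/32 .
\]
For any function $f$ of the halted experiment with values in $[0,1]$,
\[
\big(\sqrt{\Ex f}-\sqrt{\Ex'f}\big)^2\le\int\big(\sqrt{d\Pb}-\sqrt{d\Pb'}\big)^2\le\mathcal D ,
\]
and hence
\begin{equation}\label{eq.hellinger}
\Ex f\le2\Ex'f+(a_g+a_n)/16 .
\end{equation}

The policy and the halting rule are symmetric, so passing from $\Pb$ to $\Pb'$ exchanges the roles of $g$ and $n$. Let $f$ be the number of selections of $g$ divided by $q$. Then \eqref{eq.hellinger} gives $a_g\le2a_n+(a_g+a_n)/16$. The same holds with $g$ and $n$ interchanged. Therefore
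\[
a_g+a_n\le4\min\{a_g,a_n\}.
\]
Next, let $f$ indicate that the experiment is not halted and $J=g$. The probability of halting is at most $a_g+a_n$, so
\begin{equation}\label{eq.swapA}
\Pb(J=g)\le2\Pb(J=n)+5\,\Ex T_n/q_n .
\end{equation}
If $w_n\ge t$, then $q=t$ and halting is impossible. In this case,
\begin{equation}\label{eq.swapB}
\Pb(J=g)\le2\Pb(J=n)+\Ex T_g/(4t).
\end{equation}

Suppose that $P_t\le1/2$. The average of $\Pb(J=g)$ over good channels is then at least $1/(2k)$. Average \eqref{eq.swapA} over $g$, multiply by $q_n\le t$, and sum over bad $n$. This gives $A_t/2\le2tP_t+5t\le6t$.

Averaging \eqref{eq.swapB} over $g$ gives $1/(2k)\le2\Pb(J=n)+1/(4k)$. Thus $\Pb(J=n)\ge1/(8k)$ for every bad $n$ with $w_n\ge t$, and so $P_t\ge u_t/8$. \hfill$\square$

\section{Proof of Lemma~\ref{l.informed}}\label{a.informed}

Knowledge of $\mu^*$ and of the smallest gap is known to permit bounded regret \cite{BPR}. We use a standard sequential test, as in \cite{HeavyCoin}.

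In each \emph{trial}, pick a channel uniformly at random and use it in every slot. Let $Y_i$ be the sum of $b-(\mu^*-\Delta/2)$ over its first $i$ outcomes $b$ in this trial. At the first time $\tau$ with $Y_\tau<-1/\Delta$, start a new trial.

On a suboptimal channel the drift is at most $-\Delta/2$, so Wald's identity gives $\Ex\tau\le(1/\Delta+1)/(\Delta/2)\le4/\Delta^2$. On a best channel the drift is $\Delta/2$. By Hoeffding's lemma, $\exp(-2\Delta Y_i+i\Delta^2/2)$ is then a supermartingale, so
\[
\Ex\big[e^{2+\tau\Delta^2/2};\,\tau<\infty\big]\le1 .
\]
Hence, on a best channel, $\Pb(\tau<\infty)\le1/2$ and $\Ex[\tau;\tau<\infty]\le4/\Delta^2$.

Each trial therefore lasts forever with probability at least $k/(2N)$. The total length $\zeta$ of the finite trials satisfies $\Ex\zeta\le8N/(k\Delta^2)$, and only a best channel is used after slot $\zeta$. By Lemma~\ref{l.network}(a) and (b), the regret under every labeling is at most $C\Delta\,\Ex[\zeta+W]\le CN/(k\Delta)$. \hfill$\square$

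\section{Proof of Lemma~\ref{l.tournament}}\label{a.tournament}

The ratios $k(2x)/k(x)$ and $k(4x)/k(2x)$ have product $k(4x)/k(x)$. We can therefore choose $y\in\{x,2x\}$ with
\begin{equation}\label{eq.choice}
\frac{k(2y)}{k(y)}\le\sqrt{\frac{k(4x)}{k(x)}} .
\end{equation}
Let the \emph{anchor} $a$ be the channel with the smallest $\xi_n$ among those with $\Delta_n\le y$. Then $k(y)\xi_a$ is $\mathrm{Exp}(1)$ and is independent of $a$. Given $a$ and $\xi_a$, the other $\xi_n$ are independent, and each is distributed as either $\mathrm{Exp}(1)$ or $\xi_a+\mathrm{Exp}(1)$. In both cases, the conditional probability that $\xi_n\le r$ is at most $r$, for all $r\ge0$.

The table of probe outcomes defines a score for every channel in every round, even if the channel has been eliminated. Fix a round with parameters $K$ and $d$. For $n\ne a$, let $I_n$ indicate that the score of $n$ is at least that of the anchor. Let $Y=\sum_{n\ne a}I_n$, and let $Y'$ be the same sum restricted to channels with $\Delta_n>16x$.

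If $\Delta_{J_B}>16x$, the anchor is eliminated in some round. All $K$ survivors of that round, including $J_B$, score at least as high as the anchor. Therefore
\begin{equation}\label{eq.union}
\Pb(\Delta_{J_B}>16x)\le\sum_{\text{rounds}}\Pb(Y\ge K,\ Y'\ge1).
\end{equation}

\emph{Bounding one round.} Condition on $\mathcal F=(a,\xi_a,\hat\mu_a)$. The $I_n$ are then independent, and $I_n=1$ exactly when $\xi_n\le\xi_a\exp(\sqrt d(\hat\mu_n-\hat\mu_a))$. Hoeffding's lemma gives $\Ex\exp(\theta\sqrt d(\hat\mu_n-\mu_n))\le e^{\theta^2/8}$ for all real $\theta$. Since $\Delta_a\le y$,
\[
\Ex[I_n\mid\mathcal F]\le\frac{Z}{k(y)}\,e^{\sqrt d(y-\Delta_n)},
\]
where $Z=k(y)\xi_a\exp\big(1/8-\sqrt d(\hat\mu_a-\mu_a)\big)$ satisfies $\Ex Z^3\le6e^{3/2}$. Define
\[
\nu=\frac1{k(y)}\sum_{n}e^{\sqrt d(y-\Delta_n)},
\]
and let $\nu'$ be the same expression restricted to $\Delta_n>16x$. Conditional independence gives
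\[
\Ex[(1+Y)^2\mid\mathcal F]\le2(1+Z\nu)^2 .
\]
The indicator of $\{Y\ge K,\,Y'\ge1\}$ is at most $Y^2/K^2$. It is also at most
\[
K^{-2}\sum_{n:\Delta_n>16x}I_n\,(1+Y-I_n)^2,
\]
where $I_n$ and $Y-I_n$ are conditionally independent. The conditional mean of this last expression is at most $2Z\nu'(1+Z\nu)^2/K^2$. Taking expectations in both bounds,
\begin{equation}\label{eq.round}
\Pb(Y\ge K,\,Y'\ge1)\le C'\min\{1,\nu'\}\frac{(1+\nu)^2}{K^2}
\end{equation}
for an absolute constant $C'$.

\emph{Bounding $\nu$ and $\nu'$.} Let
\[
u=\sqrt d\,x,\qquad v=\frac1{k(x)}\sum_{n:\Delta_n>x}e^{-\sqrt d\,\Delta_n/2}.
\]
Each channel with gap in $(x,4x]$ contributes at least $e^{-2u}/k(x)$ to $v$. Hence $k(4x)/k(x)\le e^{2u}(1+v)$.

By \eqref{eq.choice} and $y\le2x$, the channels with $\Delta_n\le2y$ contribute at most $e^{3u}\sqrt{1+v}$ to $\nu$. The other channels have $y-\Delta_n\le-\Delta_n/2$ and contribute at most $v$. If $\Delta_n>16x$, then $y-\Delta_n\le-6x-\Delta_n/2$. Thus
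\[
\nu\le e^{3u}\sqrt{1+v}+v,\qquad \nu'\le e^{-6u}v .
\]
It follows that $(1+\nu)^2\le8e^{6u}(1+v)+2v^2$, and so
\[
\min\{1,\nu'\}(1+\nu)^2\le8v(1+v)+2v^2\le10(v+v^2).
\]

Finally, let $s=B/K$. Then $d=\lfloor s/4\rfloor$ satisfies $\sqrt d\ge(\sqrt s-1)/2$, so $v\le e^{1/4}v_s$. By \eqref{eq.round}, the term of \eqref{eq.union} for this round is at most $C_0(s/B)^2(v_s+v_s^2)$. It is also at most $1$. Summing over the rounds proves the lemma. \hfill$\square$

\end{document}
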